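\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\dsym}{d^{\fS}_{\mathrm{sym}}}
\newcommand{\ed}{\mathrm{ed}}
\newcommand{\SHD}{\mathrm{SHD}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\both}{\rightrightarrows}

\title{Stability of Separation Distances for Causal Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
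A separation distance compares two causal graphs by choosing one separating set for each missing edge of one graph and checking it in the other. Wahl and Runge proved that, however these sets are chosen, the symmetrized distance of two maximal ancestral graphs (MAGs) vanishes exactly when they are Markov equivalent. We strengthen this to a stability theorem: two MAGs on $N$ nodes at distance at most $\delta$ can be made Markov equivalent by $\varepsilon N^2$ edge edits, where $\varepsilon$ tends to zero with $\delta$ and depends neither on $N$ nor on the chosen sets. For directed acyclic graphs (DAGs) we obtain $\varepsilon=O(\sqrt{\delta\log(1/\delta)})$, which is optimal up to the logarithm. For MAGs we show that no power of $\delta$ suffices. The bound for DAGs rests on a description, in terms of intervals, of the edges that are reversed between two equivalent DAGs.
\end{abstract}

\section{INTRODUCTION}\label{sec.intro}

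Conditional independences determine a causal graph at most up to Markov equivalence. A score for comparing the output of a discovery algorithm with a reference graph should therefore say how far the two are from being equivalent. The \emph{separation distances} (SDs) of \citet{wahl} were designed for this purpose. They inspect one separation statement per non-adjacent pair of nodes, out of exponentially many, and the rule that selects these statements is left to the user. What justifies so drastic a selection is an identification theorem: for every rule, the symmetrized SD is zero if and only if the graphs are Markov equivalent.

Graphs estimated from data will seldom score exactly zero, and the identification theorem is silent about every other value. It is not clear that a small value carries structural information. A single node pair can be responsible for many differing unshielded colliders. Moreover, joining such a pair by an edge can create new differences, whose removal creates further ones. In this work we determine what a small SD guarantees.

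\paragraph{Contributions}
We measure closeness by the number of edge edits that are needed to make two graphs on $N$ nodes Markov equivalent.
\begin{itemize}
\item \textbf{Stability for MAGs.} For every $\varepsilon>0$ there is a $\delta>0$ such that a symmetrized SD of at most $\delta$ guarantees that $\varepsilon N^2$ edits suffice. The same $\delta$ works for all $N$ and all selection rules (Theorem~\ref{thm.main}(i)).
\item \textbf{The optimal exponent for DAGs.} For DAGs one can take $\varepsilon=20\sqrt{\delta\log(e/\delta)}$, and one cannot take $\varepsilon<\sqrt\delta/50$ (Theorems~\ref{thm.main}(ii) and~\ref{thm.lower}(i)). As a consequence, every symmetrized SD bounds the model-oriented distance of \citet{taeb}.
\item \textbf{No polynomial rate under latent confounding.} For MAGs, $\varepsilon$ must be at least $\exp(-C\sqrt{\log(1/\delta)})$, which eventually exceeds every positive power of $\delta$ (Theorem~\ref{thm.lower}(ii)).
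\end{itemize}
We know of no earlier stability result for SDs that is uniform in $N$. Appendix~\ref{app.related} discusses related work and the origin of the techniques that we use.

\section{NOTATION}\label{sec.notation}

Graphs $\cG,\cH$ have a common set $\cV$ of $N\ge2$ nodes and may contain directed and bidirected edges. Such a graph is \emph{ancestral} if it has no directed cycle and no \emph{almost directed cycle}, that is, no directed path between the endpoints of a bidirected edge. An interior node of a path is a \emph{collider} if both of its edges on the path have an arrowhead at it. A path is \emph{open} given a set $Z$ if none of its non-colliders is in $Z$ and each of its colliders is in $Z$ or has a descendant in $Z$. The set $Z\subset\cV\setminus\{x,y\}$ \emph{separates} $x$ and $y$ if no path between them is open given $Z$. A MAG is an ancestral graph in which all non-adjacent pairs have a separator, and a DAG is a MAG without bidirected edges. We write $\cG\sim\cH$ if the graphs are \emph{Markov equivalent}, meaning that they have the same separations.

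A path $(x,z,y)$ is \emph{unshielded} if $x$ and $y$ are non-adjacent. We use three classical facts. Equivalent MAGs have the same adjacencies and the same unshielded colliders. For DAGs the converse also holds \citep{verma}. Finally, an ancestral graph is a MAG if and only if no non-adjacent pair is joined by an \emph{inducing path}, a path on which every interior node is a collider and an ancestor of an endpoint \citep[Theorem~4.2]{richardson}.

We write $\cE_\cG$ for the edge set of $\cG$, $\pa_\cG(x)$ for the parents of $x$, and $\cG_U$ for the subgraph induced by $U\subset\cV$. Unordered pairs are written $xy$. Logarithms are natural unless a base is given.

\section{EXISTING GUARANTEES}\label{sec.existing}

\paragraph{Separation Distances}
A \emph{universal sep-strategy} $\fS$ for a class of graphs assigns a separator $\fS_\cH(x,y)$ to every graph $\cH$ in the class and every ordered pair $(x,y)$ that is non-adjacent in $\cH$. Parent separation, ZL-separation and their Markov blanket variants are examples \citep{wahl}. The associated distances are
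\begin{align*}
d^{\fS}(\cG,\cH)&=\frac{\#\{(x,y)\text{ non-adjacent in }\cH:\ \fS_\cH(x,y)\text{ does not separate }x,y\text{ in }\cG\}}{N(N-1)},\\
\dsym(\cG,\cH)&=\tfrac12\bigl(d^{\fS}(\cG,\cH)+d^{\fS}(\cH,\cG)\bigr).
\end{align*}

\begin{theorem}[\citealp{wahl}]\label{thm.wr}
For every universal sep-strategy $\fS$ for MAGs, $\dsym(\cG,\cH)=0$ is equivalent to $\cG\sim\cH$.
\end{theorem}

\paragraph{Edge-Based Distances}
The structural Hamming distance $\SHD(\cG,\cH)$ counts the unordered pairs on which $\cG$ and $\cH$ differ. One might hope that a small SD forces a small SHD between suitable members of the two equivalence classes. This is false for every strategy.

\paragraph{Example 1}
Let $\cV=A\cup\{x,y\}\cup B$ with $|A|=|B|$. Take the complete DAGs with node orders $A,x,y,B$ and $B,x,y,A$, and delete $x\to y$ from both to obtain $\cG$ and $\cH$. There is only one non-adjacent pair, so $\dsym(\cG,\cH)\le 2/(N(N-1))$. Every DAG equivalent to $\cG$ contains $x\to b\leftarrow y$ for all $b\in B$. It also contains $a\to b$ for all $a\in A$, since $b\to a$ would force the new unshielded collider $x\to a\leftarrow y$. In the class of $\cH$ all edges between $A$ and $B$ point the other way. Any two DAGs representing the classes thus have SHD at least $(N-2)^2/4$. Yet restoring one edge in each graph makes them equivalent.

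\section{STABILITY OF SEPARATION DISTANCES}\label{sec.results}

All results of this section are proved in Appendix~\ref{app.proofs}.

\paragraph{Edit Distance to Equivalence}
Example 1 suggests that we should edit the graphs first and compare their classes afterwards.

\begin{definition}
The \emph{edit distance to equivalence} of two MAGs is
\[
\ed(\cG,\cH)=\frac1{N^2}\min\bigl\{\SHD(\cG,\cG^*)+\SHD(\cH,\cH^*):\ \cG^*,\cH^*\text{ MAGs on }\cV,\ \cG^*\sim\cH^*\bigr\}.
\]
\end{definition}

In these terms, Theorem~\ref{thm.wr} says that $\dsym$ and $\ed$ have the same zeros. Our main result shows that the first controls the second.

\begin{theorem}[Stability]\label{thm.main}
\leavevmode
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there is a $\delta>0$ such that, for every $N$, every universal sep-strategy $\fS$ for MAGs and all MAGs $\cG,\cH$ on $N$ nodes,
\[
\dsym(\cG,\cH)\le\delta\quad\Longrightarrow\quad\ed(\cG,\cH)\le\varepsilon .
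\]
\item[(ii)] For every $\delta\in(0,1]$, every universal sep-strategy $\fS$ for DAGs and all DAGs $\cG,\cH$,
\[
\dsym(\cG,\cH)\le\delta\quad\Longrightarrow\quad\ed(\cG,\cH)\le20\sqrt{\delta\log(e/\delta)} .
\]
This bound holds even if the edited graphs are required to be DAGs.
\end{enumerate}
\end{theorem}

\paragraph{Discordant Pairs}
To treat all strategies at once, we count only the penalties that none of them can avoid.

\begin{definition}
A pair $xy$ is \emph{discordant} for MAGs $\cG,\cH$ if it is adjacent in exactly one of them, or if it is adjacent in neither and no set separates it in both. We then call $x$ and $y$ \emph{partners}. The number of discordant pairs is $k(\cG,\cH)$. A set of nodes is \emph{clean} if it contains no discordant pair.
\end{definition}

\begin{lemma}\label{lem.basic}
Let $\cG,\cH$ be MAGs and $k=k(\cG,\cH)$.
\begin{enumerate}
\item[(a)] Every strategy satisfies $k\le N(N-1)\,\dsym(\cG,\cH)$, and some strategy satisfies $N(N-1)\,\dsym(\cG,\cH)\le2k$.
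\item[(b)] Every strategy satisfies $k\le N(N-1)\,d^{\fS}(\cG,\cH)+|\cE_\cH|-|\cE_\cG|$.
\item[(c)] For every $U\subset\cV$, the graphs $\cG_U$ and $\cH_U$ are MAGs. If $U$ is clean, then $\cG_U\sim\cH_U$.
\end{enumerate}
\end{lemma}

\paragraph{Reversed Edges and Intervals}
Part (i) of Theorem~\ref{thm.main} follows from this lemma and a general removal lemma, which gives no explicit rate. Part (ii) needs a structural result. For two DAGs $\cG,\cH$, let $R$ be the undirected graph formed by the pairs that are adjacent in both and oriented oppositely. A non-empty set of nodes is \emph{linked} if it induces a connected subgraph of $R$.

An \emph{interval model} of $K\subset\cV$ is a family of intervals $I_v=[l_v,r_v]$, $v\in K$, with $2|K|$ distinct endpoints, such that for distinct $x,y\in K$
\begin{equation}\label{eq.model}
x\to y\text{ in }\cG\iff l_y\in I_x,\qquad\qquad x\to y\text{ in }\cH\iff r_y\in I_x .
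\end{equation}
Adjacency then corresponds to intersection, and $R$ corresponds to intersection without containment.

\begin{lemma}\label{lem.interval}
Every clean linked set has an interval model. The order of the endpoints is the same in all of its interval models.
\end{lemma}

We apply this lemma to a small random clean sample. By uniqueness, each linked component of the sample provides a coordinate system in which further nodes can be located one at a time. We then rebuild both DAGs from these coordinates. The new DAGs are equivalent by construction, so no cascade of corrections can arise.

\paragraph{Lower Bounds}
The exponent $1/2$ in Theorem~\ref{thm.main}(ii) cannot be increased, and part (i) admits no exponent at all. This remains true if one may first pass to the most favorable members of the two classes.

\begin{theorem}\label{thm.lower}
There is an absolute constant $C$ such that the following holds for every $\delta\in(0,\frac12]$.
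\begin{enumerate}
\item[(i)] There are DAGs $\cG,\cH$, with arbitrarily many nodes, and a strategy $\fS$ such that $\dsym(\cG,\cH)\le\delta$ and $\ed(\cG',\cH')\ge\sqrt\delta/50$ for all MAGs $\cG'\sim\cG$, $\cH'\sim\cH$.
\item[(ii)] There are MAGs $\cG,\cH$ and a strategy $\fS$ such that $\dsym(\cG,\cH)\le\delta$ and $\ed(\cG',\cH')\ge\exp(-C\sqrt{\log(1/\delta)})$ for all MAGs $\cG'\sim\cG$, $\cH'\sim\cH$.
\end{enumerate}
\end{theorem}

\paragraph{Further Consequences}
Symmetrization is unnecessary when the estimate $\cH$ is not much denser than the reference $\cG$.

\begin{corollary}\label{cor.onesided}
Both parts of Theorem~\ref{thm.main} remain true if $\dsym(\cG,\cH)$ is replaced by
\[
d^{\fS}(\cG,\cH)+\frac{|\cE_\cH|-|\cE_\cG|}{N(N-1)} .
\]
\end{corollary}

The \emph{model-oriented distance} $d_{\mathcal L}$ of \citet{taeb} is the shortest-path metric in the Hasse diagram of the equivalence classes of DAGs, ordered by model inclusion. These authors compute it by an A$^*$ search. SDs, which are cheap to evaluate for the usual strategies, give an upper bound.

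\begin{corollary}\label{cor.mod}
If two DAGs satisfy $\dsym(\cG,\cH)\le\delta$ for some strategy and some $\delta\in(0,1]$, then the distance $d_{\mathcal L}$ between their classes is at most $40N^2\sqrt{\delta\log(e/\delta)}$.
\end{corollary}

\section{CONCLUSION}\label{sec.conclusion}

A small symmetrized separation distance certifies that two causal graphs are close to a Markov equivalent pair, regardless of the strategy used to compute it. Table~\ref{tab.summary} shows that the strength of this certificate depends on whether latent confounding is allowed.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
 & lower bound & upper bound\\
\midrule
DAGs & $\sqrt\delta/50$ & $20\sqrt{\delta\log(e/\delta)}$\\
MAGs & $\exp(-C\sqrt{\log(1/\delta)})$ & $o(1)$ as $\delta\to0$\\
\bottomrule
\end{tabular}
\caption{The supremum of $\ed(\cG,\cH)$ over all sizes, strategies and graphs with $\dsym(\cG,\cH)\le\delta$.}\label{tab.summary}
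\end{table}

Several questions remain open. For DAGs the two bounds differ by a factor of order $\sqrt{\log(1/\delta)}$, and for MAGs the upper bound is not explicit. Our lower bounds use strategies adapted to the examples, so particular strategies such as parent separation may have better rates. Finally, we follow the SD in normalizing by the number of node pairs. The guarantees are therefore informative mainly for dense graphs.

\newpage
\appendix
\begin{center}
{\Large\textbf{Supplementary Materials}}
\end{center}

\section{RELATED WORK}\label{app.related}

The closest earlier result is Theorem~\ref{thm.wr} of \citet{wahl}, whose distances adapt the adjustment-based distances of \citet{henckel}. We apply their theorem to induced subgraphs. \citet{meek} characterize exact equivalence for a much larger class of mixed graphs. \citet{harviainen} study how many separation statements distinguish a DAG from the nearest inequivalent one, and \citet{faller} study redundant statements as a means of correcting errors. \citet{taeb} introduce the metric in Corollary~\ref{cor.mod} and point out that SDs are not metrics.

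Our methods come from property testing. Theorem~\ref{thm.main}(i) uses the theorem of \citet{austin}, which extends that of \citet{alon} to colored directed graphs. Rebuilding a graph from a random sample goes back to \citet{ggr}, and \citet{verclos} proves polynomial testability for chordal graphs. The first step in the proof of Lemma~\ref{lem.interval} is a variant of the known structure of the chain components of essential graphs \citep{andersson}. Its uniqueness statement is in the spirit of the rigidity of overlap components in \citet{fulkerson}. Lemma~\ref{lem.sample} combines three standard devices: random priorities with a harmonic sum, as in \citet{ckr}, the pivotality formula of \citet{russo}, and the sampling argument of \citet{clarkson}. Lemma~\ref{lem.behrend} adapts the sphere idea of \citet{behrend} and its use by \citet{ruzsa}; see \citet{gowers} for related geometric constructions.

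\section{PROOFS}\label{app.proofs}

\subsection{Discordant pairs and stability for MAGs}

\begin{proof}[Proof of Lemma~\ref{lem.basic}]
(a) The total number of penalties in both directions is $2N(N-1)\dsym(\cG,\cH)$. A discordant pair causes between two and four of them. A strategy that selects a common separator for $\cG$ and $\cH$ whenever there is one incurs no other penalty.

(b) Let $k_1$ be the number of discordant pairs that are non-adjacent in $\cH$, so that $2k_1\le N(N-1)d^{\fS}(\cG,\cH)$. These include all pairs that are adjacent only in $\cG$. The other discordant pairs are those adjacent only in $\cH$, and there are therefore at most $k_1+|\cE_\cH|-|\cE_\cG|$ of them.

(c) A path of $\cG_U$ that is open given $Z\cap U$ is open in $\cG$ given $Z$. Hence, if $Z$ separates $x,y\in U$ in $\cG$, then $Z\cap U$ separates them in $\cG_U$. The same holds for $\cH$. It follows that $\cG_U,\cH_U$ are MAGs, and that $k(\cG_U,\cH_U)=0$ if $U$ is clean. By (a) and Theorem~\ref{thm.wr}, two MAGs are equivalent exactly when they have no discordant pair.
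\end{proof}

We prove both parts of Theorem~\ref{thm.main} under the hypothesis
\begin{equation}\label{eq.hyp}
k(\cG,\cH)\le\delta N(N-1).
\end{equation}
By parts (a) and (b) of Lemma~\ref{lem.basic}, this gives the theorem as well as Corollary~\ref{cor.onesided}.

A \emph{coloring} assigns a color from a fixed finite set to each ordered pair of distinct nodes. A property of colorings is \emph{hereditary} if it is preserved under relabeling the nodes and under restriction to subsets of nodes.

\begin{theorem}[{\citealp[Theorem~1.5 and Definition~1.18]{austin}}]\label{thm.at}
For every hereditary property and every $\varepsilon>0$ there are $m\ge1$ and $\eta>0$ such that the following holds. If a coloring has $N\ge m$ nodes and at least a fraction $1-\eta$ of its restrictions to $m$ nodes have the property, then it can be given the property by changing colors on at most $\varepsilon\binom N2$ unordered pairs.
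\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm.main}(i)]
Color $(x,y)$ by the two types of edge (none, $\to$, $\leftarrow$ or $\leftrightarrow$) that it carries in $\cG$ and in $\cH$. The property of encoding two equivalent MAGs is hereditary by Lemma~\ref{lem.basic}(c). Take $m,\eta$ from Theorem~\ref{thm.at}, set $\delta=\min\{\eta,\frac12\}/m^2$, and assume \eqref{eq.hyp}.

If $N<m$, then $k(\cG,\cH)<1$ and so $\cG\sim\cH$. Otherwise a uniformly random set of $m$ nodes fails to be clean with probability at most $k(\cG,\cH)\,\frac{m(m-1)}{N(N-1)}\le\eta$. Restrictions to clean sets have the property by Lemma~\ref{lem.basic}(c). Theorem~\ref{thm.at} now gives $\ed(\cG,\cH)\le2\varepsilon\binom N2/N^2\le\varepsilon$.
\end{proof}

\subsection{Interval models}

In this subsection and the next two, $\cG$ and $\cH$ are DAGs with topological orders $\pi,\sigma:\cV\to\{1,\dots,N\}$, respectively. We write $x\both y$ if $x\to y$ in both graphs. By Lemma~\ref{lem.basic}(c), the two graphs have the same adjacencies and unshielded colliders within any clean set.

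\begin{lemma}\label{lem.propagate}
\leavevmode
\begin{enumerate}
\item[(a)] If $\{w,z,z'\}$ is clean, $w\both z$ and $zz'\in R$, then $w\both z'$ or $wz'\in R$.
\item[(b)] Let $K$ be linked and $w\notin K$. If $K\cup\{w\}$ is clean and $w$ has no $R$-neighbor in $K$, then $w\both z$ holds for all $z\in K$ or for none.
\end{enumerate}
\end{lemma}

\begin{proof}
The node $z$ is a collider on $(w,z,z')$ in exactly one graph, so $w$ and $z'$ are adjacent. The graph that contains $w\to z\to z'$ contains $w\to z'$ by acyclicity. This proves (a). Applying (a) along $R$-paths in $K$ proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.interval}]
Let $K$ be clean and linked. We restrict all graphs to $K$.

\medskip\noindent\textbf{Step 1: There are no unshielded colliders.}
Suppose that non-adjacent nodes $x,y$ have a common child in one graph. Then $P=\{z: x\both z,\ y\both z\}$ is non-empty. Let $z\in P$ and $zz'\in R$. By Lemma~\ref{lem.propagate}(a), $z'$ is adjacent to $x$ and $y$. The graph that contains $z\to z'$ therefore contains $x\to z'\leftarrow y$. This collider is unshielded, so $z'\in P$. Since $K$ is linked, $P=K$, which contradicts $x\notin P$.

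\medskip\noindent\textbf{Step 2: Existence.}
We maintain a partition of $K$ into waiting nodes $W$, active nodes $A$ and finished nodes $D$, starting from $W=K$. Two moves are allowed.
\begin{itemize}
\item \emph{Open} a node $w\in W$ with $\pa_\cG(w)=A$, moving it to $A$.
\item \emph{Close} a node $v\in A$ with $\pa_\cH(v)=A\setminus\{v\}$ and no neighbor in $W$, moving it to $D$.
\end{itemize}
Both moves preserve the following conditions: $A$ is a clique, no node of $D$ is adjacent to a node of $W$, $\cG$ has no edge from $W$ to $A$, and $\cH$ has no edge from $D$ to $A$. We claim that a move is available whenever $D\ne K$.

Suppose first that some node of $W$ is adjacent to all of $A$, and let $w$ be the $\pi$-first such node. Then $A\subset\pa_\cG(w)\subset A\cup W$. By Step 1, a $\cG$-parent of $w$ in $W$ would be adjacent to all of $A$, contrary to the choice of $w$. So $w$ can be opened.

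Suppose now that there is no such node. Then $A\ne\emptyset$. Let $v$ be the $\sigma$-last node of $A$, so that $A\setminus\{v\}\subset\pa_\cH(v)$. By Step 1, an $\cH$-parent of $v$ in $W$ would be adjacent to all of $A$. Hence $\pa_\cH(v)=A\setminus\{v\}$, and $v\both z$ for every $z$ in the set $P$ of neighbors of $v$ in $W$. Let $z\in P$ and $zz'\in R$. Then $z'\notin D$. If $z'\in A$, then $z'\to z$ in $\cG$, so $v\to z\to z'$ in $\cH$, contrary to the choice of $v$. Thus $z'\in W$, and $z'\in P$ by Lemma~\ref{lem.propagate}(a). Since $K$ is linked and $v\notin P$, we conclude that $P=\emptyset$. So $v$ can be closed.

Let $l_v$ and $r_v$ be the times at which $v$ is opened and closed. The rules for the two moves give \eqref{eq.model}.

\medskip\noindent\textbf{Step 3: Uniqueness.}
For adjacent nodes, \eqref{eq.model} determines the order of the four endpoints. Let $x,y$ be non-adjacent. We must show that the graphs determine on which side of $I_y$ the interval $I_x$ lies. Delete $y$ and its neighbors from the skeleton, and let $X$ be the component of $x$. Since $K$ is linked, there is a pair $uc\in R$ with $u\in X$ and $c\notin X$. The node $c$ is a neighbor of $y$.

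In any model, the intervals of $X$ have a connected union that avoids $I_y$, so they all lie on one side of it. If they lie on the left, then $r_u<l_y<r_c$, so $c\to u$ in $\cH$. If they lie on the right, then $l_c<r_y<l_u$, so $c\to u$ in $\cG$. As $uc\in R$, only one of the graphs contains $c\to u$, and this determines the side.
\end{proof}

An interval model restricts to an interval model of every subset. The endpoint orders of nested clean linked sets are therefore consistent, a fact that we use without further mention.

\subsection{Rebuilding two DAGs from a sample}

Fix a \emph{ranking}, that is, a further total order on $\cV$. By a \emph{component} of $S\subset\cV$ we mean a connected component of the subgraph of $R$ induced by $S$. A node \emph{touches} a set if it belongs to the set or has an $R$-neighbor in it.

The \emph{leader} $\lambda_S(z)$ of $z\in\cV$ is the top-ranked node in the union of the components of $S$ that $z$ touches. The component containing the leader is the \emph{core} of $z$. If $z$ touches no component, it has no core and we put $\lambda_S(z)=\bot$, ranked below all nodes. Two nodes with cores have the same core if and only if they have the same leader.

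We call an ordered pair $(x,y)$ of distinct nodes
\begin{itemize}
\item \emph{pivotal} for $S$ if $\lambda_{S\cup\{x\}}(y)\ne\lambda_{S\setminus\{x\}}(y)$;
\item \emph{early} for $S$ if $x$ and $y$ have the same core $K$ and $\pi(x)<\min\pi(K)$;
\item \emph{narrow} for $S$ if $x,y\notin S$, the set $S\cup\{x,y\}$ is clean, $x$ and $y$ have the same core $K$, and the interval model of $K\cup\{x,y\}$ has $l_x<l_y<r_x<r_y$ with no endpoint of a node of $K$ in $[l_y,r_x]$.
\end{itemize}

\begin{lemma}\label{lem.rebuild}
Let $S$ be clean and let $L$ be a set of nodes without partners in $S$. There are DAGs $\cG^*\sim\cH^*$ on $\cV$ that agree with $\cG$ and $\cH$, respectively, on every pair in $L$ that is not discordant and is not pivotal, early or narrow for $S$ in either order.
\end{lemma}

\begin{proof}
\textbf{Construction.}
Nodes outside $L$ are left isolated. For each component $K$ of $S$, define the \emph{block}
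\[
B_K=\{z\in L:\ z\text{ has core }K,\ \pi(z)\ge\min\pi(K)\}.
\]
We partition $L$ into \emph{parts}, namely the non-empty blocks and one singleton for each remaining node. The \emph{reference set} of $B_K$ is $K$. Each of the added singletons is its own reference set.

To define the edges inside $B_K$, number the endpoints in the model of $K$ from left to right by $1,\dots,2|K|$. For $z\in B_K$ the set $K\cup\{z\}$ is clean and linked. In its model, let $a_z,\dots,b_z$ be the numbers of the endpoints of $K$ that lie in $I_z$. There is at least one, since $z$ touches $K$. Put
\[
I_z^*=[l_z^*,r_z^*]=\Bigl[a_z-\frac13+\frac{\pi(z)}{4N},\ \ b_z+\frac13-\frac{\sigma(z)}{4N}\Bigr].
\]
These intervals have distinct endpoints. Two of them intersect exactly when their ranges $\{a_z,\dots,b_z\}$ do. Define $\cG^*$ and $\cH^*$ on $B_K$ by applying \eqref{eq.model} to the intervals $I_z^*$.

Finally, let $P$ be a part and $w\in L\setminus P$. If $w\both s$ for all $s$ in the reference set of $P$, we add the edges $w\to z$ for all $z\in P$ to both graphs.

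\medskip\noindent\textbf{The new graphs are equivalent DAGs.}
Inside a block, the edges of $\cG^*$ increase $l^*$ and those of $\cH^*$ decrease $r^*$. Let $\kappa(P)$ be the minimum of $\pi$ on the reference set of a part $P$. All $z\in P$ satisfy $\pi(z)\ge\kappa(P)$. An edge from $w\in P'$ into another part $P$ thus implies $\kappa(P')\le\pi(w)<\kappa(P)$. Hence both graphs are acyclic. They have the same adjacencies by construction.

Let $x\to z\leftarrow y$ be an unshielded collider in one of them, and let $P$ be the part of $z$. If $x,y\in P$, then $I_x^*$ and $I_y^*$ contain the same endpoint of $I_z^*$, so $x$ and $y$ are adjacent. If exactly one of $x,y$ is in $P$, then the other is a parent of all of $P$, and again they are adjacent. So $x,y\notin P$, and the collider is present in both graphs. This shows $\cG^*\sim\cH^*$.

\medskip\noindent\textbf{Agreement inside a block.}
Let $xy$ be a pair as in the statement, with $x,y\in B_K$. The set $K\cup\{x,y\}$ is clean and linked, and we consider its model. If $I_x\cap I_y=\emptyset$, then the two ranges are disjoint and the pair is non-adjacent in all four graphs.

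Otherwise $I_x\cap I_y$ contains an endpoint of $K$. This is clear if one interval contains the other. If neither does, the intersection contains an endpoint of each, which settles the case that $x$ or $y$ is in $K$. In the remaining case $x,y\notin S$, because a node of $S$ belongs to its core, and the claim holds since the pair is not narrow. The ranges thus intersect, and the pair is adjacent in all four graphs.

If $x\to y$ in $\cG$, then $a_x\le a_y$ and $\pi(x)<\pi(y)$, so $l_x^*<l_y^*$ and $x\to y$ in $\cG^*$. If $x\to y$ in $\cH$, then $b_x\ge b_y$ and $\sigma(x)<\sigma(y)$, so $r_x^*>r_y^*$ and $x\to y$ in $\cH^*$.

\medskip\noindent\textbf{Agreement between parts.}
Let $xy$ be a pair as in the statement, with $x,y$ in different parts. We claim that $xy\notin R$ and that neither node touches the core of the other.

If neither has a core, then $xy\in R$ would make $(x,y)$ pivotal. Otherwise their leaders differ, since the pair is not early. Say that $\lambda_S(x)$ outranks $\lambda_S(y)$. Then $y$ does not touch the core of $x$. If $xy\in R$, or if $x$ touches the core of $y$, then $y$ touches the component of $S\cup\{x\}$ that contains $\lambda_S(x)$. This would make $(x,y)$ pivotal, and the claim follows.

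By the claim and Lemma~\ref{lem.propagate}(b), applied to $K\cup\{y\}$ when $y\in B_K$, the new graphs contain $x\to y$ if and only if $x\both y$. The same holds with $x$ and $y$ exchanged. Since $xy$ is neither discordant nor in $R$, the original graphs have no other kind of edge on this pair.
\end{proof}

\subsection{Choosing the sample}

For a clean set $S$, let $\nu(S)$ be the number of ordered pairs $(x,y)$ in $S$ that are narrow for $S\setminus\{x,y\}$.

\begin{lemma}\label{lem.narrow}
For every ranking and every clean set $S$, we have $\nu(S)\le3|S|$.
\end{lemma}

\begin{proof}
Each counted pair lies in a single component $Q$ of $S$. Fix $Q$, its interval model and its top-ranked node $\rho$. At most $|Q|$ counted pairs contain $\rho$, because a pair can be narrow in only one order. Let $\mathcal N$ be the set of the other counted pairs in $Q$. For $(x,y)\in\mathcal N$, every component of $Q\setminus\{x,y\}$ is touched by $x$ or $y$. Their common core $K(x,y)$ is therefore the component of $\rho$ in $Q\setminus\{x,y\}$.

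Suppose that $(x,y),(x',y),(x,y')\in\mathcal N$ with $r_x<r_{x'}$ and $l_{y'}<l_y$. Then $r_x\in[l_y,r_{x'}]$ and $l_y\in[l_{y'},r_x]$, so
\[
x\notin K(x',y)\qquad\text{and}\qquad y\notin K(x,y').
\]
As $y$ touches $K(x',y)$, there is an $R$-path from $\rho$ to $y$ whose nodes other than $y$ lie in $K(x',y)$. This path avoids $x$. Since $y\notin K(x,y')$, it must pass through $y'$, so $y'\in K(x',y)$. But $xy'\in R$ and $x\notin\{x',y\}$. Hence $x\in K(x',y)$, a contradiction.

Consequently, each $(x,y)\in\mathcal N$ maximizes $r_x$ among the pairs in $\mathcal N$ with second entry $y$, or minimizes $l_y$ among those with first entry $x$. This gives $|\mathcal N|\le2|Q|$.
\end{proof}

\begin{lemma}\label{lem.sample}
Let $k=k(\cG,\cH)$, $0<p\le\frac12$ and $\Lambda_p=1+\log(1+2pN)$. There are DAGs $\cG^*\sim\cH^*$ such that each of $\SHD(\cG,\cG^*)$ and $\SHD(\cH,\cH^*)$ is at most
\[
k+4pkN+(2\Lambda_p+3)N/p .
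\]
\end{lemma}

\begin{proof}
Choose independently and uniformly a ranking, a time $\xi_v\in[0,1]$ for each node $v$, and a threshold $t\in[p,2p]$. Let $T=\{v:\xi_v\le2p\}$. A node is \emph{live} if it has no partner in $T$. It is \emph{eligible} if it has no partner in $T$ that comes after it in $\pi$. For $u\le2p$, put
\[
S_u=\{v:\ v\text{ is eligible},\ \xi_v\le u\}.
\]
These sets are clean and increase with $u$. We apply Lemma~\ref{lem.rebuild} to $S_t$ and the set $L$ of live nodes, and we bound the expected number of pairs that it does not cover. Besides the $k$ discordant pairs, there are four kinds.

We need the following observation for a clean set $J$ of one or two nodes.
\begin{quote}
$(\dagger)$ The event $J\subset L$ does not depend on the times of the nodes in $J$. On this event, the sets $S_u\setminus J$ do not depend on them either.
\end{quote}
The first statement holds because $J$ is clean. The second holds because, on this event, no node of $T\setminus J$ has a partner in $J$.

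\medskip\noindent\textbf{Pairs not contained in $L$.}
The numbers of partners of all nodes sum to $2k$. Hence $\E|\cV\setminus L|\le4pk$, which accounts for at most $4pkN$ pairs in expectation.

\medskip\noindent\textbf{Pivotal pairs.}
Fix $y$. For $x\ne y$, let $X_u(x)$ be the indicator that $x$ is live and $(x,y)$ is pivotal for $S_u$. By $(\dagger)$ the function $u\mapsto X_u(x)$ does not depend on $\xi_x$. Thus
\[
\E\sum_xX_t(x)=\frac1p\,\E\sum_x\int_p^{2p}X_u(x)\,du=\frac1p\,\E\sum_{x:\ p\le\xi_x\le2p}X_{\xi_x}(x).
\]
Live nodes are eligible, so the last sum is at most the number of changes of $\lambda_{S_u}(y)$ as $u$ runs from $0$ to $2p$.

Given all times, the leader is the top-ranked element of an increasing subset of $T$ that does not depend on the ranking. When this subset grows from size $i$ to size $j$, the leader changes with probability $(j-i)/j\le\frac1{i+1}+\dots+\frac1j$. The expected number of changes is therefore at most $\E[1+\log(1+|T|)]\le\Lambda_p$, by Jensen's inequality. Summing over $y$ gives at most $N\Lambda_p/p$ pivotal pairs in $L$ in expectation.

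\medskip\noindent\textbf{Early pairs.}
Fix $t$. Let $M$ be the maximum, over the components $K$ of $S_t$, of the number of eligible nodes $x$ that touch $K$ and satisfy $\pi(x)<\min\pi(K)$. Put $M=0$ if $S_t$ is empty. There are at most $NM$ early pairs in $L$.

Reveal the times in decreasing order of $\pi$. The eligibility of a node is known before its own time is revealed. Once the time of a node $s$ has been revealed, we know whether $s\in S_t$, which has probability at most $t$. In that case we also know its component $K'$ in $S_t\cap\{v:\pi(v)\ge\pi(s)\}$. For $s$ to be the $\pi$-first node of its component in $S_t$, this component must be $K'$, and every eligible $R$-neighbor of $K'$ that is revealed later must have time greater than $t$. The conditional probability that there are at least $j$ such neighbors and that the first $j$ of them all have time greater than $t$ is at most $(1-t)^j$.

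A union bound over $s$ gives $\mathbb P(M\ge j)\le Nte^{-tj}$ for $j\ge1$. Therefore
\[
\E M\le\int_0^\infty\min\{1,Nte^{-tu}\}\,du\le\frac{1+\log(1+Nt)}t\le\frac{\Lambda_p}p .
\]

\medskip\noindent\textbf{Narrow pairs.}
Fix $t$ and the ranking. For a non-discordant ordered pair $(x,y)$, let $Y_{xy}$ be the event that $x,y$ are live and $(x,y)$ is narrow for $S_t\setminus\{x,y\}$. This event occurs whenever $(x,y)$ lies in $L$ and is narrow for $S_t$. By $(\dagger)$ it is independent of $(\xi_x,\xi_y)$. If it occurs and $\xi_x,\xi_y\le t$, then $(x,y)$ is counted by $\nu(S_t)$. Lemma~\ref{lem.narrow} gives
\[
t^2\sum_{(x,y)}\mathbb P(Y_{xy})\le\E\,\nu(S_t)\le3Nt .
\]
The expected number of narrow pairs in $L$ is thus at most $3N/p$.

\medskip
The sum of all these bounds is the quantity in the statement, and some outcome does not exceed the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}(ii)]
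We may assume $k=k(\cG,\cH)\ge1$. Put $u=N^2/k\ge2$, $\Lambda=\log(eu)$ and $p=\sqrt{\Lambda/k}$. We show that $10N\sqrt{k\Lambda}$ edits in each graph suffice.

If $p>\frac12$, select one node from each discordant pair and delete all edges at the selected nodes. The other nodes form a clean set, so the resulting DAGs are equivalent. Since $k<4\Lambda$, each graph has lost at most $kN\le2N\sqrt{k\Lambda}$ edges.

If $p\le\frac12$, we use Lemma~\ref{lem.sample}. From $\Lambda\le u$ and $u\ge2$ we get $1+2pN=1+2\sqrt{\Lambda u}\le1+2u\le eu$. Hence $2\Lambda_p+3\le2\Lambda+5\le5\Lambda$, where the last step uses $\Lambda\ge1+\log2>\frac53$. The three terms in the bound of the lemma are then at most $N\sqrt{k\Lambda}$, $4N\sqrt{k\Lambda}$ and $5N\sqrt{k\Lambda}$.

In both cases
\[
\ed(\cG,\cH)\le20\sqrt{\frac k{N^2}\log\frac{eN^2}k},
\]
and the edited graphs are DAGs. The function $x\log(e/x)$ increases on $(0,1]$, and $k/N^2\le\delta$ by \eqref{eq.hyp}.
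\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.mod}]
Inclusion of DAG models implies inclusion of the skeletons. If the skeletons are also equal, no pair is discordant and the DAGs are equivalent. Strict inclusion therefore increases the number of edges, so inserting one edge into a DAG is one step in the Hasse diagram. Passing through the DAG formed by the common directed edges of $\cG$ and $\cG^*$ gives $d_{\mathcal L}(\cG,\cG^*)\le2\,\SHD(\cG,\cG^*)$, and likewise for $\cH$. Now apply the triangle inequality to the DAGs $\cG^*\sim\cH^*$ from Theorem~\ref{thm.main}(ii).
\end{proof}

\subsection{Lower bounds}

In both examples the nodes are divided into five classes. To \emph{anchor} a graph, we add two new nodes for each class and a directed edge from each of the two to every node of that class. We call a graph \emph{plain} if it is ancestral and every bidirected edge has an endpoint without children. All DAGs are plain.

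\begin{lemma}\label{lem.anchor}
Plain graphs are MAGs, and anchoring preserves plainness. Let $\cG,\cH$ be obtained by anchoring plain graphs $\cG_0,\cH_0$ with the same five classes, and let $N$ be their number of nodes. Then $k(\cG,\cH)\le k(\cG_0,\cH_0)+10N$. Moreover, every MAG equivalent to $\cG$ agrees with $\cG_0$ on all pairs of nodes from different classes, and likewise for $\cH$.
\end{lemma}

\begin{proof}
The interior nodes of an inducing path have children, and consecutive interior nodes are joined by bidirected edges. In a plain graph, an inducing path between non-adjacent nodes thus has exactly one interior node. This node is a collider and an ancestor of one of its two neighbors on the path, which is impossible in an ancestral graph. So plain graphs are MAGs.

The new nodes have no arrowheads at them, and no old node gains a child, so anchoring preserves plainness. Adding all ten new nodes to a separator of an old pair gives a separator in the anchored graph. Hence every new discordant pair contains a new node.

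Finally, let $\cG'\sim\cG$, and let $v$ be an old node whose class has the new nodes $f,f'$. The unshielded collider $f\to v\leftarrow f'$ forces an arrowhead at $v$ on the edge $fv$ of $\cG'$. If $w$ is a neighbor of $v$ in another class, then $(f,v,w)$ is unshielded. Whether it is a collider determines the mark at $v$ on the edge $vw$. This applies to both ends of every edge between different classes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}(i)]
Let $r=\lceil\delta^{-1/2}\rceil\ge2$, let $s\ge50r$ be an integer, and put $n=rs$. Take classes $A,B,D$ of size $n$ and $X,Y$ of size $s$. Inside each class, use the same complete DAG in both graphs. Between the classes, use
\[
\cG_0:\ A\to X\to B\to Y\to D,\qquad\qquad\cH_0:\ A\to X\to B\leftarrow Y\leftarrow D,
\]
where each arrow stands for all edges between two classes.

In both graphs, every path from $A$ to $B\cup Y\cup D$ has a non-collider in $X$, and every path from $D$ to $X\cup B$ has a non-collider in $Y$. So only pairs in $X\times Y$ can be discordant. The anchored graphs $\cG,\cH$ have $3n<N\le5n$ nodes and $k(\cG,\cH)\le s^2+50n\le2s^2$. By Lemma~\ref{lem.basic}(a), some strategy has $\dsym(\cG,\cH)\le4s^2/(9n^2)\le\delta$.

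Let $\cG^*\sim\cH^*$ be MAGs and let $(a,x,b,y,d)\in A\times X\times B\times Y\times D$. Suppose that $\cG^*$ and $\cH^*$ agree with $\cG_0$ and $\cH_0$, respectively, on the six pairs $ax,xb,by,yd,ay,xd$. The node $b$ is a collider on $(x,b,y)$ only in $\cH^*$, so $x$ and $y$ are adjacent. Since $\cG^*$ is ancestral, it contains $x\to y$. Then $(a,x,y)$ and $(x,y,d)$ are unshielded non-colliders in $\cG^*$, and hence in $\cH^*$. But $\cH^*$ contains $a\to x$ and $d\to y$, so its edge $xy$ has no arrowhead at either end. This is impossible.

By Lemma~\ref{lem.anchor}, turning any $\cG'\sim\cG$ and $\cH'\sim\cH$ into an equivalent pair therefore requires an edit on one of the six pairs of each quintuple. There are $n^3s^2$ quintuples, and each such pair lies in $n^2s$ of them. Hence $\ed(\cG',\cH')\ge ns/(5n)^2=1/(25r)\ge\sqrt\delta/50$.
\end{proof}

For MAGs we need many edge-disjoint copies of the complete bipartite graph $K_{2,3}$, in a graph where very few pairs can serve as the side of size two.

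\begin{lemma}\label{lem.behrend}
Let $h\ge1$ be an integer, $m=2^h$ and $q=m^h$. There are disjoint sets $A,B$ of size $q^2$ and $T_1,T_2,T_3$ of size at most $4^hq^2$, and a relation between $A\cup B$ and $T_1\cup T_2\cup T_3$, with the following properties. For $a\in A$ and $b\in B$, write
\[
J(a,b)=\{i:\ \text{some element of }T_i\text{ is related to both }a\text{ and }b\}.
\]
\begin{enumerate}
\item[(a)] At most $q^3$ pairs $(a,b)$ have $J(a,b)=\{1,2,3\}$.
\item[(b)] There is a family of at least $q^4/(hm^2)^6$ quintuples $(a,b,t_1,t_2,t_3)\in A\times B\times T_1\times T_2\times T_3$ in which each $t_i$ is related to $a$ and $b$, and no two of which share a pair $at_i$ or $bt_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $P=\{0,\dots,m-1\}^h$. Inner products of vectors in $P$ take at most $hm^2$ values. So there is a set $\cT$ of at least $q^3/(hm^2)^6$ triples $(u,v,x)\in P^3$ that all have the same Gram matrix. Let $A$ and $B$ be disjoint copies of $P^2$. For $a=(u,x)\in A$ and $b=(v,y)\in B$, put
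\[
(\alpha_1,\alpha_2,\alpha_3)(a)=(u+x,\ u-x,\ u),\qquad(\beta_1,\beta_2,\beta_3)(b)=(v+y,\ v-y,\ -v).
\]
Expanding the products gives
\begin{equation}\label{eq.identity}
\langle\alpha_1(a),\beta_1(b)\rangle+\langle\alpha_2(a),\beta_2(b)\rangle+2\langle\alpha_3(a),\beta_3(b)\rangle=2\langle x,y\rangle .
\end{equation}

Each triple $(u,v,x)\in\cT$ and each $j\in\{1,\dots,q\}$ define a quintuple by
\[
a=(u,x),\qquad b=(v,x),\qquad t_i=(i,\tau_i,j),\quad\text{where }\tau_i=\alpha_i(a)+\beta_i(b).
\]
Let $T_i$ be the set of all $t_i$ that arise. Each coordinate of $\tau_i$ takes at most $4m$ values, so $|T_i|\le4^hq^2$. Declare an element of $A\cup B$ related to an element of $T_i$ if they occur in a common quintuple. Each pair $at_i$ or $bt_i$ determines $u,v,x$ and $j$, which proves (b).

For (a), note that the quantities
\[
|x|^2,\quad|\alpha_i(a)|^2,\quad|\beta_i(b)|^2,\quad|\tau_i|^2,\quad\langle\alpha_i(a),\tau_i\rangle,\quad\langle\beta_i(b),\tau_i\rangle,\quad\langle\alpha_i(a),\beta_i(b)\rangle
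\]
are the same for all quintuples, as they depend only on the Gram matrix. Call the first one $\rho$ and the last one $\theta_i$. By \eqref{eq.identity}, $\theta_1+\theta_2+2\theta_3=2\rho$.

Now let $a=(u,x)$ and $b=(v,y)$ both be related to $(i,\tau,j)$, possibly through different quintuples. By the constancy just noted,
\[
\langle\alpha_i(a)+\beta_i(b),\tau\rangle=|\tau|^2=|\alpha_i(a)|^2+|\beta_i(b)|^2+2\theta_i .
\]
The first equality implies $|\alpha_i(a)+\beta_i(b)|^2\ge|\tau|^2$, and the second then gives $\langle\alpha_i(a),\beta_i(b)\rangle\ge\theta_i$. If $J(a,b)=\{1,2,3\}$, it follows from \eqref{eq.identity} that $\langle x,y\rangle\ge\rho=|x|^2=|y|^2$. Hence $x=y$, and there are only $q^3$ pairs with this property.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}(ii)]
Apply Lemma~\ref{lem.behrend} with $h=\lceil\sqrt{\log_2(1/\delta)}\rceil+2$, so that $q=2^{h^2}\ge\max\{1/\delta,512\}$. The classes are $A,B,T_1,T_2,T_3$.

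\medskip\noindent\textbf{The graphs.}
On the \emph{base} $W=A\cup T_1\cup T_2\cup T_3$, both graphs equal the DAG with edges $t\to a$ for related $t\in T_1\cup T_2$, $a\in A$, and $a\to t$ for related $a\in A$, $t\in T_3$. In both graphs, any two nodes of $B$ are joined by a bidirected edge. In $\cH_0$, a node $b\in B$ is joined to the base as follows.
\begin{center}
\begin{tabular}{ll}
\toprule
base node & edge to $b$ in $\cH_0$\\
\midrule
$t\in T_1$ & none if $t$ is related to $b$, otherwise $t\to b$\\
$t\in T_2$ & $t\leftrightarrow b$ if $t$ is related to $b$, otherwise $t\to b$\\
$t\in T_3$ & $t\leftrightarrow b$ if $t$ is related to $b$, otherwise none\\
$a\in A$ & $a\leftrightarrow b$ if $J(a,b)$ is $\{3\}$ or $\{2,3\}$; \ $a\to b$ if $J(a,b)=\{1,3\}$; \ otherwise none\\
\bottomrule
\end{tabular}
\end{center}
The graph $\cG_0$ is obtained from $\cH_0$ by replacing each $w\leftrightarrow b$ with $w\in W$, $b\in B$ by $w\to b$.

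\medskip\noindent\textbf{Both graphs are plain.}
The nodes of $B$ have no children, and every bidirected edge meets $B$. There are no directed cycles. An almost directed cycle could occur only in $\cH_0$, and it would consist of an edge $w\leftrightarrow b$ and a non-trivial directed path in the base from $w$ to a parent of $b$, followed by the edge into $b$. The parents of $b$ lie in $T_1\cup T_2\cup A$, and the nodes of $T_1\cup T_2$ have no parents. So the cycle would have the form $t\to a\to b\leftrightarrow t$ with $t\in T_2$ and $a\in A$. Then $2\in J(a,b)$, which excludes $a\to b$.

\medskip\noindent\textbf{Few pairs are discordant.}
Given a subset of $W$, no path with an interior node in $B$ is open, because that node is a collider without children. A separator in the base DAG is therefore a separator in both graphs.

For non-adjacent $w\in W$ and $b\in B$, consider the set $W\setminus\{w\}$. On a path that is open given this set, all interior nodes are colliders in $W$. As the base has no bidirected edges, the path has the form $w\to c\leftrightarrow b$ with $c\in W$. There is no such path in $\cG_0$. Consider such a path in $\cH_0$. If $c\in A$, then $w\in T_1$ is related to both $c$ and $b$, because $w$ and $b$ are non-adjacent. This gives $1\in J(c,b)$, which excludes $c\leftrightarrow b$. Hence $c\in T_3$, $w\in A$ and $3\in J(w,b)$. Non-adjacency then forces $J(w,b)=\{1,2,3\}$. Thus $k(\cG_0,\cH_0)\le q^3$.

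The anchored graphs $\cG,\cH$ have $2q^2<N\le4^{h+1}q^2$ nodes. By Lemmas~\ref{lem.anchor} and~\ref{lem.basic}(a), some strategy satisfies
\[
\dsym(\cG,\cH)\le\frac{2(q^3+10N)}{N(N-1)}\le\frac1{2q}+\frac{10}{q^2}\le\frac1q\le\delta .
\]

\medskip\noindent\textbf{Many edits are needed.}
Let $\cG^*\sim\cH^*$ be MAGs and take a quintuple from Lemma~\ref{lem.behrend}(b). Suppose that $\cG^*$ and $\cH^*$ agree with $\cG_0$ and $\cH_0$, respectively, on its six pairs $at_i$ and $bt_i$. Then $\cG^*$ contains $a\to t_3\to b$ while $\cH^*$ contains $a\to t_3\leftrightarrow b$, so $a$ and $b$ must be adjacent. Since $\cG^*$ is ancestral, it contains $a\to b$. Hence $(t_1,a,b)$ is an unshielded non-collider in $\cG^*$, and so also in $\cH^*$. As $t_1\to a$, this forces $a\to b$ in $\cH^*$. But then $t_2\to a\to b\leftrightarrow t_2$ is an almost directed cycle in $\cH^*$, a contradiction.

Different quintuples share none of these pairs. By Lemma~\ref{lem.anchor}, all $\cG'\sim\cG$ and $\cH'\sim\cH$ therefore satisfy
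\[
\ed(\cG',\cH')\ge\frac{q^4}{(hm^2)^6N^2}\ge h^{-6}\,2^{-12h}\,16^{-h-1}\ge2^{-26h}.
\]
Since $h\le4\sqrt{\log_2(1/\delta)}$, this completes the proof.
\end{proof}

\end{document}
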